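\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newcommand{\K}{\mathcal{K}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{Robust Hierarchical Clustering\\ When Most Points Are Boundary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical clustering is provably robust to noise under the weak good neighborhood property of Balcan, Liang and Gupta. There, every target cluster is a union of tight local groups, and in each group a fraction $\beta\ge 7/8$ of the points are good, meaning that their nearest neighbors essentially coincide with their cluster. In this paper we ask what can be recovered when the good points are a minority, so that the other points can outvote them. We show that for a symmetric similarity function only the number of good points matters, and not their fraction. If each group has more than $(4\alpha+3\nu)n$ good points, where $\alpha$ and $\nu$ are the noise parameters, then in time $O(n^3)$ one can build a hierarchy in which every such target with $k$ clusters is refined, outside its $\nu n$ bad points, by a pruning with at most $2k-1$ nodes. When $\alpha=\nu=0$, one good point per group is enough. The bound $2k-1$ is optimal for every $k$, even on the real line, and without symmetry there is no bound in terms of $k$. We also determine the threshold for $\beta$ above which $k$ nodes suffice. It lies between $1/2$ and $7/12$, depending on the noise.
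\end{abstract}

\section{Introduction}

In many clustering applications the similarity function is reliable at short range and unreliable at long range. A document may be closest to the other documents on its narrow topic, and yet be closer to a foreign field than to the rest of its own. Small groups are then easy to find, and the difficulty is to decide which groups belong together.

\citet{BLG14} model this situation in the framework of \citet{BBV08}, where an algorithm must output a hierarchy that has the unknown target clustering as a pruning. Their weak good neighborhood property allows $\nu n$ of the $n$ points to be arbitrary. The other points lie in tight groups, which we call \emph{cells}, and each cell lies in one target cluster. A point is \emph{good} if its nearest neighbors, taken up to the size of its cluster, include at most $\alpha n$ points of other clusters. The remaining points of the cells are \emph{boundary points}, and nothing is assumed about how they rank the data beyond their own cell. If a fraction $\beta\ge7/8$ of every cell is good, then a linkage algorithm based on a median test recovers the target with error $\nu$.

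The median test works because the good points outvote the boundary points. This raises the question: is anything recoverable when the good points are in the minority? At first sight the answer should be no. The algorithm does not know which points are good. A cell can hold $1/\beta$ factions that each propose a different cluster, and a large majority can agree on a wrong one.

We show that the answer is yes, and that the price is exactly $k-1$ additional nodes in the pruning, however small the minority is. The reason is the symmetry of the similarity function. It is assumed by \citet{BLG14}, but their algorithm looks only at each point's ranking of the others and does not exploit it. Under symmetry, a boundary point cannot be very similar to all of a foreign cell unless the good points of that cell are equally similar to it. We use this to define a directed max--min similarity between cells, which satisfies an inequality that boundary points can only strengthen.

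\subsection{Our Results}

Call a pruning \emph{pure} if, apart from the bad points, each of its nodes lies in one target cluster. Labeling the nodes of a pure pruning recovers the target with error at most $\nu$.

In Section~\ref{sec:main} we prove our main result (Theorem~\ref{thm:main}). Suppose that every cell has more than $(4\alpha+3\nu)n$ good points. The cells are unknown, may overlap, and may contain any number of boundary points. Given $\alpha$ and $\nu$, our algorithm builds in time $O(n^3)$ one hierarchy that has a pure pruning with at most $2k-1$ nodes for every such target with $k$ clusters. It also builds one spanning tree from which every such target is obtained, up to its bad points, by deleting $k-1$ edges. Together these give a list of at most $14^k$ candidate clusterings. Neither $2k-1$ nor $14^k$ depends on $\beta$, on $n$, or on the number of cells.

In Section~\ref{sec:majority} we show that $k$ nodes suffice when the cells are nested or disjoint and
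\[
\beta>\beta^*:=\frac12+\frac{\nu}{12(\alpha+\nu)},
\]
where $\beta^*=1/2$ if $\nu=0$. Since $\beta^*\le7/12$, this improves on the requirement $\beta\ge 7/8$.

In Section~\ref{sec:lower} we prove lower bounds. The size $2k-1$ and the threshold $\beta^*$ are both optimal, and the list must be exponential in $k$. Without symmetry, a pure pruning may need $\Omega(\log n)$ nodes already for $k=2$ and $\beta=1/2$. Finally, the coefficient $4$ of $\alpha n$ is optimal for the spanning tree guarantee, and cannot be lowered to $3.6$ for the pruning guarantee.

\subsection{Related Work}

The tree and list models are due to \citet{BBV08}. The closest work to ours is Section~4 of \citet{BLG14}, whose Theorem~2 treats $\beta\ge7/8$ in time $O(n^{\omega+1})$, where $\omega$ is the matrix multiplication exponent. \citet{BL13} apply the same approach to community detection. We know of no earlier guarantee when the good points are a minority. The first stage of our algorithm uses the shared neighbor graph of \citet{BLG14}, an idea that goes back to \citet{JP73}, together with the peeling used to compute cores of graphs \citep{Sei83}. Pure prunings with more nodes than classes appear in active learning \citep{DH08}.

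Many notions of a well separated cluster force any two clusters to be nested or disjoint; see \citet{BB01} and, more recently, \citet{DGKT25} and \citet{KDGT26}. In our setting, clusters of different valid targets can cross. Classical set systems that allow limited crossing include weak hierarchies, in which every cluster is determined by two of its elements \citep{BD89}, and totally balanced hypergraphs, whose sets are subtrees of a tree \citep{Leh85}. Lemma~\ref{lem:tree} and the first step of Lemma~\ref{lem:split} are instances of these two phenomena, for which we give direct proofs. The acyclicity that symmetry imposes on neighbor rankings is studied under the name of concordance by \citet{DGL23}. Our last lower bound uses nontransitive dice of the kind studied by \citet{Usi64}.

\subsection{Structure of the Paper}

Section~\ref{sec:model} defines the model. Section~\ref{sec:main} presents and analyzes the main algorithm, and Section~\ref{sec:majority} treats the case of a good majority. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:dis} lists open questions.

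\section{Definitions and Formal Setup}\label{sec:model}

We are given a set $S$ of $n$ points and a similarity function $\K:S\times S\to\mathbb{R}$, which is symmetric unless stated otherwise. The target is an unknown partition $C_1,\dots,C_k$ of $S$. Each point ranks all of $S$, itself included, by decreasing similarity, and $N_t(x)$ denotes the first $t$ points in the ranking of $x$. Ties are broken by a fixed numbering $\iota$ of $S$. This amounts to subtracting $\epsilon(\iota(x)+\iota(y))$ from $\K(x,y)$ for a tiny $\epsilon$, which preserves symmetry. So we may assume that for each $x$ the values $\K(x,y)$ are distinct.

A family of sets is \emph{laminar} if any two members are nested or disjoint. A \emph{hierarchy} is a laminar family of nonempty sets, called nodes, that contains $S$ and all singletons. A \emph{pruning} is a partition of $S$ into nodes. A clustering is \emph{$\nu$-close} to the target if, after its parts are matched one-to-one with target clusters, at most $\nu n$ points are misplaced.

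For noise parameters $\alpha,\nu\ge0$ we write
\[
a=\lfloor\alpha n\rfloor,\qquad b=\lfloor\nu n\rfloor,\qquad m=a+b .
\]

\subsection{Properties of the Similarity Function}

Let $B\subsetneq S$ be a set of at most $b$ \emph{bad} points, and put $S'=S\setminus B$ and $D_i=C_i\setminus B$. We assume that every $D_i$ is nonempty, since otherwise our results apply with a smaller $k$. We say that a point $x$ \emph{recognizes} a set $D$ with $x\in D\subseteq S'$ if at most $a$ of its $|D|$ nearest neighbors in $S'$ lie outside $D$. A point of $D_i$ is \emph{good} if it recognizes $D_i$, and is a \emph{boundary point} otherwise.

\begin{definition}
A \emph{cell structure} for the target consists of such a set $B$ and a family of sets, called \emph{cells}, that covers $S'$. Every cell must lie in one $D_i$, have more than $6(\alpha+\nu)n$ points, and be recognized by each of its points.
\end{definition}

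The cells are the sets $A_p$ of \citet{BLG14}, and their property reads as follows.

\begin{property}\label{prop:weak}
The target satisfies the \textbf{weak $(\alpha,\beta,\nu)$-good neighborhood} property if it has a cell structure in which at least a $\beta$ fraction of every cell is good.
\end{property}

We replace the fraction by a count.

\begin{property}\label{prop:wit}
The target satisfies the \textbf{$(\alpha,\nu)$-witnessed neighborhood} property if it has a cell structure in which every cell contains more than $(4\alpha+3\nu)n$ good points.
\end{property}

Property~\ref{prop:weak} implies Property~\ref{prop:wit} whenever $\beta\ge2/3$. It does so for every $\beta>0$ if the cells have more than $(4\alpha+3\nu)n/\beta$ points.

A set is \emph{pure} if it meets at most one $D_i$, and \emph{mixed} otherwise. A pruning is pure if all its nodes are. A pure pruning with $k$ nodes agrees with the target on $S'$, and so is $\nu$-close to it.

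\subsection{Standard Linkage Algorithms Need Large Prunings}

Additional nodes do not rescue the classical algorithms. Take two target clusters, each made of $r$ cells of a common size, and match the cells of one cluster with those of the other. Mark a quarter of every cell. Points in the same cell have similarity $1$. Two points in different cells, at least one of them marked, have similarity $0.6$ if they are in the same cluster and $0.4$ otherwise. Two unmarked points in different cells have similarity $0.8$ if their cells are matched and $0$ otherwise.

The marked points are good, so Property~\ref{prop:wit} holds with $\alpha=\nu=0$. Single, average and complete linkage all form the cells first and then merge the matched pairs. Every pure pruning of their output therefore has at least $2r$ nodes. Our algorithm needs at most three.

\section{Max--Min Neighborhood Linkage}\label{sec:main}

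Our algorithm has two stages. The first, Algorithm~\ref{alg:blobs}, finds a laminar family of sets called blobs, which stand in for the unknown cells.

\begin{algorithm}[H]
\caption{Generate Blobs}\label{alg:blobs}
\textbf{Input:} similarity function $\K$ on $S$, parameters $\alpha,\nu$. Perform Steps 1--3 for $t=6m+1,\dots,n$.
\step{Step 1} Build a graph $F_t$ on $S$ in which $x$ and $y$ are adjacent if $|N_t(x)\setminus N_t(y)|\le 2a+b$. Every point is adjacent to itself.
\step{Step 2} Set $R_t=S$, and let $O_t(x)$ denote the set of points of $N_t(x)\cap R_t$ adjacent to $x$. While some $x\in R_t$ has $|O_t(x)|<t-m$, remove $x$ from $R_t$. The connected components of the graph induced by $F_t$ on the final set $R_t$ are the \emph{seeds of scale $t$}.
\step{Step 3} Take all seeds of scale at most $t$, and merge intersecting sets until the sets are disjoint. Call the resulting family $\mathcal{L}_t$.
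\step{Output:} the members of $\bigcup_t\mathcal{L}_t$, called \emph{blobs}.
\end{algorithm}

The blobs are laminar, and $S$ is a blob because it is a seed of scale $n$. The \emph{children} of a blob $X$ are the maximal blobs properly contained in it, and $V_X$ denotes the set of children. The children need not cover $X$, so we pad them from the top down. Put $\widehat S=S$. Once $\widehat X$ is defined, give the points of $\widehat X$ that lie in no child of $X$ to one arbitrary child, if there is one. This defines sets $\widehat U\supseteq U$, for $U\in V_X$, that partition $\widehat X$. For $W\subseteq V_X$ we write $\widehat W=\bigcup_{U\in W}\widehat U$.

The second stage, Algorithm~\ref{alg:main}, organizes the children of each blob. It uses the following weights, computed from the unpadded sets. For distinct children $U,U'$ of a blob and $x\in U$, let
\begin{align*}
\sigma(x,U')&=\text{the $(m+1)$-th smallest of the values }\K(x,y),\ y\in U',\\
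w(U,U')&=\text{the $(2a+b+1)$-th largest of the values }\sigma(x,U'),\ x\in U .
\end{align*}
These are well defined, since a seed of scale $t$ contains a set $O_t(x)$ and so has at least $t-m>5m$ points. Note that $w$ is not symmetric.

\begin{algorithm}[H]
\caption{Max--Min Neighborhood Linkage}\label{alg:main}
\textbf{Input:} similarity function $\K$ on $S$, parameters $\alpha,\nu$.
\step{Step 1} Run Algorithm~\ref{alg:blobs}. Perform Steps 2 and 3 for every blob $X$ that has children.
\step{Step 2} Build a tree $\Gamma_X$ on $V_X$ as follows. While at least two children remain, take an ordered pair $(p,v)$ of distinct remaining children that maximizes $w(p,v)$, add the edge $pv$, and discard $v$.
\step{Step 3} Split $W=V_X$ recursively. A set $W$ with $|W|\ge2$ is split as follows.
\begin{itemize}
\item[(a)] Take an ordered pair of distinct elements of $W$ that minimizes $w$. Let $v_0,\dots,v_r$ be the path joining them in $\Gamma_X$.
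\item[(b)] While $r\ge3$: if $w(v_{r-1},v_0)\le w(v_r,v_{r-1})$, drop $v_r$; otherwise, if $w(v_1,v_r)\le w(v_0,v_1)$, drop $v_0$; otherwise leave the loop. Renumber the path after each drop.
\item[(c)] Let $E_W=\{v_0v_1,\,v_{r-1}v_r\}$. Recurse on the two or three components of $\Gamma_X[W]-E_W$.
\end{itemize}
\textbf{Output:} a hierarchy $T$ and a spanning tree $\Gamma$ on $S$. The nodes of $T$ are $S$, the singletons, and the sets $\widehat W$ for all $W$ arising in Step 3. The tree $\Gamma$ consists of an arbitrary spanning tree on $\widehat X$ for each childless blob $X$, and one edge from $U$ to $U'$ for each edge $UU'$ of each $\Gamma_X$.
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\K$ be symmetric. Algorithm~\ref{alg:main} runs in time $O(n^3)$. The following hold for every $k$ and every target with $k$ clusters that satisfies the $(\alpha,\nu)$-witnessed neighborhood property.
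\begin{itemize}
\item[(1)] $T$ has a pure pruning with at most $2k-1$ nodes.
\item[(2)] Deleting some $k-1$ edges of $\Gamma$ leaves components that agree with the target on $S'$.
\item[(3)] The clustering in (2) belongs to a list of at most $14^k$ clusterings, which can be computed from $\K,\alpha,\nu$ and $k$ in time $14^k\,\mathrm{poly}(n)$.
\end{itemize}
\end{theorem}

We explain the idea in Section~\ref{sec:intuition} and give the proof in Section~\ref{sec:proof}.

\subsection{Intuition of the Algorithm}\label{sec:intuition}

Suppose that $\alpha=\nu=0$ and that the cells are disjoint and known. Then $w(U,U')=\max_{x\in U}\min_{y\in U'}\K(x,y)$. Let $U,U'$ be cells of one cluster, let $Z$ be a cell of another, and let $x$ be a good point of $U$. We have
\[
w(U,U')\ \ge\ \min_{y\in U'}\K(x,y)\ >\ \max_{z\in Z}\K(x,z)\ =\ \max_{z\in Z}\K(z,x)\ \ge\ w(Z,U).
\]
So every arc that leaves $U$ within its cluster is heavier than every arc that enters $U$ from outside. The other points of $U$ can only raise the first weight and lower the second, so their number is irrelevant. The equality in the middle is where symmetry is used.

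This inequality does not determine the clusters, but it says something about the two extreme arcs. If $(p,v)$ is the heaviest arc, then the cluster of $v$ either is $v$ alone or contains $p$. This gives the spanning tree. The ends of the lightest arc lie in different clusters, so the target cuts the tree path between them. Step 3 shortens this path until the target must cut its first or its last edge, and then deletes both. At least one of the two deletions is correct, so at most $2(k-1)$ are needed in total.

\subsection{Correctness under the Witnessed Neighborhood Property}\label{sec:proof}

Fix a target and its cell structure. Lemmas~\ref{lem:seed} and~\ref{lem:blob} concern the blobs. They assume only that every cell has more than $2m$ good points, and they do not use symmetry. Lemma~\ref{lem:weight} is the noisy version of the inequality above, and Lemmas~\ref{lem:tree} and~\ref{lem:split} draw its consequences. We begin with a fact whose first part is essentially Fact~3 of \citet{BLG14}.

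\begin{fact}\label{fact:nn}
If $x$ recognizes $D$, then $|N_t(x)\cap D|\ge\min(t,|D|)-m$ for every $t$. If $x$ and $y$ both recognize $D$ and $t=|D|$, then $|N_t(x)\setminus N_t(y)|\le2a+b$.
\end{fact}
\begin{proof}
For $t\le|D|$, the set $N_t(x)$ has at most $a$ points of $S'\setminus D$ and at most $b$ bad points. This gives the first claim for $t\le|D|$, and larger $t$ follow by monotonicity. For $t=|D|$ it also gives $|N_t(x)\cup N_t(y)|\le t+2a+b$, which is the second claim.
\end{proof}

\begin{lemma}\label{lem:seed}
Let $D$ be one of the sets $D_i$. The following hold in Algorithm~\ref{alg:blobs}.
\begin{itemize}
\item[(1)] Every cell $A$ lies in a seed of scale $|A|$.
\item[(2)] Two seeds that intersect share a point of $S'$.
\item[(3)] A seed of scale $t\le|D|$ that meets $D$ lies in $D\cup B$.
\item[(4)] A seed of scale $t>|D|$ that meets $D$ meets every cell in $D$.
\end{itemize}
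\end{lemma}
\begin{proof}
If $x$ belongs to a seed $U$ of scale $t$, then $O_t(x)\subseteq U$ and $|N_t(x)\setminus O_t(x)|\le m$. With Fact~\ref{fact:nn}, this gives
\begin{equation}\label{eq:most}
|A\setminus O_t(x)|\le 2m\qquad\text{whenever $x\in R_t$ recognizes a set $A$ with $|A|\le t$.}
\end{equation}

(1) Let $t=|A|$. By Fact~\ref{fact:nn}, $A$ is a clique of $F_t$, and every $x\in A$ has $|N_t(x)\cap A|\ge t-m$. Hence no point of $A$ can be the first point of $A$ removed in Step 2.

(2) Let $x$ lie in seeds $U'$ and $U$ of scales $t'\le t$. Each of them misses at most $m$ points of $N_{t'}(x)$. So $|U\cap U'|\ge t'-2m>b$.

(3) Let $U$ be the seed, and call $z\in U$ \emph{close} if $|N_t(z)\setminus D|\le3m$. We first find a close point. Take $y\in U\cap D$ and a cell $A\ni y$. If $|A|\ge t$, then $y$ is close by Fact~\ref{fact:nn}. Otherwise, by~\eqref{eq:most}, $y$ is adjacent to a good point $y'\in A$. Since $|N_t(y')\setminus D|\le m$ and $2a+b\le 2m$, the point $y$ is again close.

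Now let $z$ be close. Every point $p$ adjacent to $z$ has $|N_t(p)\setminus D|\le5m$. On the other hand, a point $p\in S'\setminus D$ lies in a cell $A'$ disjoint from $D$, so
$|N_t(p)\setminus D|\ge\min(t,|A'|)-m>5m$.
Therefore all points adjacent to $z$, including $z$ itself, lie in $D\cup B$. In particular $O_t(z)\subseteq D\cup B$, which improves the bound for $z$ to $|N_t(z)\setminus D|\le m+b$. Every $p\in U$ adjacent to $z$ thus has
\[
|N_t(p)\setminus D|\le(m+b)+(2a+b)=3m,
\]
and is close. Since $U$ is connected, all its points are close, and so they lie in $D\cup B$.

(4) Let $U$ be the seed, and take $y\in U\cap D$ and a cell $A\ni y$. Since $|A|\le|D|<t$, by~\eqref{eq:most} the seed contains a good point of $A$. That point recognizes $D$, so $|D\setminus U|\le2m$, again by~\eqref{eq:most}. Every cell has more than $2m$ points, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:blob}
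If a mixed blob $X$ meets $D_i$, then every cell in $D_i$ lies in a child of $X$. Consequently $X$ contains every $D_i$ that it meets, its children cover $X\setminus B$, and for each child $U$ the set $\widehat U\setminus B=U\setminus B$ is a nonempty union of cells.
\end{lemma}
\begin{proof}
Let $t$ be least with $X\in\mathcal{L}_t$. Then $X$ is a union of seeds of scale at most $t$ whose intersection graph is connected. Suppose that all of these seeds that meet $D_i$ have scale at most $|D_i|$. By Lemma~\ref{lem:seed}(3) they lie in $D_i\cup B$, and by Lemma~\ref{lem:seed}(2) any seed that intersects one of them also meets $D_i$. Then $X\subseteq D_i\cup B$, a contradiction.

So one of these seeds meets $D_i$ and has scale greater than $|D_i|$. Thus $t>|D_i|$, and by Lemma~\ref{lem:seed}(4), $X$ meets every cell $A\subseteq D_i$. By Lemma~\ref{lem:seed}(1), $A$ lies in a member of $\mathcal{L}_{t-1}$. This member meets $X$, so it is contained in $X$, and properly so by the choice of $t$. Hence $A$ lies in a child of $X$.

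For the consequences, note that the children are disjoint and that each has more than $b$ points. Also, all blobs containing $X$ are mixed, so the padding passes only bad points down to the children of $X$.
\end{proof}

For a mixed blob $X$, the target induces a partition $\mathcal{P}_X$ of $V_X$. The pure children that meet the same $D_i$ form one part, called a \emph{pure part}. Each mixed child forms a part by itself.

\begin{definition}
A set $Y\subseteq V_X$ is \emph{admissible} if $w(u,v)>w(z,u)$ for all distinct $u,v\in Y$ and all $z\in V_X\setminus Y$.
\end{definition}

For a good point $x\in D_i$, let $\tau(x)$ be its similarity to its $|D_i|$-th nearest neighbor in $S'$. Since $x$ recognizes $D_i$,
\begin{equation}\label{eq:tau}
|\{y\in D_i:\K(x,y)<\tau(x)\}|\le a,\qquad |\{z\in S'\setminus D_i:\K(x,z)\ge\tau(x)\}|\le a .
\end{equation}

\begin{lemma}\label{lem:weight}
If $X$ is a mixed blob, then every part of $\mathcal{P}_X$ is admissible.
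\end{lemma}
\begin{proof}
Singletons are admissible. So let $U\neq U'$ belong to the pure part of $D_i$, and let $Z$ be a child outside this part. Then $U,U'\subseteq D_i\cup B$. Also $Z\cap D_i=\emptyset$: this is clear if $Z$ is pure, and a mixed $Z$ that met $D_i$ would contain $D_i$ and so intersect $U$.

By Lemma~\ref{lem:blob}, $U$ contains a cell. So it contains good points $x_1,\dots,x_{4a+3b+1}$, which we order by nonincreasing $\tau$. Let $g=2a+b+1$ and $\theta=\tau(x_g)$. We show that $w(U,U')\ge\theta>w(Z,U)$.

For $j\le g$, by~\eqref{eq:tau} at most $m$ points $y\in U'$ have $\K(x_j,y)<\theta$. Hence $\sigma(x_j,U')\ge\theta$ for $g$ points of $U$, and $w(U,U')\ge\theta$.

Suppose that $w(Z,U)\ge\theta$. Then there is a set $P\subseteq Z\setminus B$ of $2a+1$ points $z$ with $\sigma(z,U)\ge\theta$. Let $Q=\{x_j:j\ge g\}$, so that $|Q|=2m+1$. Each $z\in P$ has $\K(z,x)<\theta$ for at most $m$ points $x\in Q$. So $\K(z,x)\ge\theta$ for more than half of the pairs $(z,x)\in P\times Q$. Each $x\in Q$ has $\tau(x)\le\theta$, and thus by~\eqref{eq:tau} has $\K(x,z)\ge\theta$ for at most $a$ points $z\in P$. So $\K(x,z)\ge\theta$ for fewer than half of the pairs. This contradicts the symmetry of $\K$.
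\end{proof}

\begin{lemma}\label{lem:tree}
$\Gamma_X$ is a tree in which every admissible set is connected.
\end{lemma}
\begin{proof}
Each discarded child is joined to one child that outlasts it, so $\Gamma_X$ is a tree. Let $Y$ be admissible. Suppose that Step 2 selects $(p,v)$ with $v\in Y$ while another element $u\in Y$ remains. If $p\notin Y$, then $w(v,u)>w(p,v)$, contrary to the choice of $(p,v)$. So every element of $Y$ but the last is joined to an element of $Y$ that outlasts it.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\mathcal{P}$ be a partition of $V_X$ into admissible sets, and let $W$ be a set that is split in Step 3. If $W$ does not lie in one part of $\mathcal{P}$, then some edge of $E_W$ joins two different parts.
\end{lemma}
\begin{proof}
We claim that throughout Step 3(b), every admissible set $Y$ that contains both ends of the path contains $W$. Initially the ends form a pair $(u,v)$ that minimizes $w$ on $W$, and an element $z\in W\setminus Y$ would give $w(z,u)<w(u,v)$. If $v_r$ is dropped, then $w(v_{r-1},v_0)\le w(v_r,v_{r-1})$. So an admissible set containing $v_0$ and $v_{r-1}$ contains $v_r$, and hence $W$. Likewise, if $v_0$ is dropped, an admissible set containing $v_1$ and $v_r$ contains $v_0$. This proves the claim.

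Consider the final path, and suppose that $v_0,v_1\in Y$ and $v_{r-1},v_r\in Y'$ for parts $Y,Y'$ of $\mathcal{P}$. By the claim $Y\neq Y'$. So $r\ge3$, and the loop ended because both tests failed. Then
\[
w(v_0,v_1)>w(v_{r-1},v_0)>w(v_r,v_{r-1})>w(v_1,v_r)>w(v_0,v_1).
\]
The first and third inequalities hold because $Y$ and $Y'$ are admissible, and the other two are the failed tests. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} runs in time $O(n^3)$.
\end{lemma}
\begin{proof}
After the rankings are sorted, each count $|N_t(x)\cap N_t(y)|$ is updated in constant time when $t$ increases. The peeling and the merging take $O(n^2)$ time for each $t$. There are at most $2n$ blobs, since they are laminar. For each blob $X$, the weights take $O(n^2)$ time by linear-time selection, and Steps 2 and 3 take $O(|V_X|^3)$ time. Finally, $\sum_X|V_X|\le2n$.
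\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time is given by Lemma~\ref{lem:time}. We may assume $k\ge2$, so that $S$ is mixed. We identify the edges of the trees $\Gamma_X$ with the corresponding edges of $\Gamma$. By induction from the childless blobs, $\Gamma$ induces a tree on every $\widehat X$.

We start with (2). Let $E^*$ consist of the edges of $\Gamma_X$ that join different parts of $\mathcal{P}_X$, over all mixed blobs $X$. By Lemmas~\ref{lem:weight} and~\ref{lem:tree}, $X$ contributes exactly $|\mathcal{P}_X|-1$ edges. By Lemma~\ref{lem:blob}, the mixed blobs that meet $D_i$ all contain it, and so form a chain. Hence $D_i$ has exactly one pure part $Y_i$, which occurs at the smallest blob of this chain, and $\widehat Y_i\setminus B=D_i$. The other parts correspond to the mixed blobs other than $S$. If there are $s$ mixed blobs, we get
\[
|E^*|=(k+s-1)-s=k-1 .
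\]
The sets $\widehat Y_1,\dots,\widehat Y_k$ partition $S$, and each is connected in $\Gamma-E^*$. So they are its $k$ components.

For (1), call $u=\widehat W$ a \emph{split node} if $W$ is split in Step 3, and write $E_u=E_W$. Every other node of $T$ is a singleton or a padded childless blob. A childless blob is pure by Lemma~\ref{lem:blob}. Moreover, if $X$ is a pure blob then $\widehat X$ is pure, because it lies in $\widehat U$ for a pure child $U$ of a mixed blob. So every mixed node is a split node $\widehat W$ with $W\subseteq V_X$ for a mixed blob $X$. This $W$ does not lie in one part of $\mathcal{P}_X$, since parts with two or more elements are pure parts. By Lemma~\ref{lem:split},
\begin{equation}\label{eq:hit}
E_u\cap E^*\neq\emptyset\qquad\text{for every mixed node $u$.}
\end{equation}
The sets $E_u$ are disjoint, so there are at most $k-1$ mixed nodes. Each has at most three children in $T$. The maximal pure nodes therefore form a pruning of size at most $1+2(k-1)$.

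For (3), define families $\mathcal{E}(u)$ of edge sets from the bottom up. If $u$ is not a split node, let $\mathcal{E}(u)=\{\emptyset\}$. Otherwise let $\mathcal{E}(u)$ consist of $\emptyset$ and all unions of a nonempty subset of $E_u$ with one member of $\mathcal{E}(u')$ for each child $u'$ of $u$. A split node whose set $E_u$ meets $E^*$ is mixed, and so are its ancestors. With~\eqref{eq:hit}, induction shows that the edges of $E^*$ deleted at or below $u$ form a member of $\mathcal{E}(u)$. Thus $E^*\in\mathcal{E}(S)$.

Let $f(u)=\sum_{E\in\mathcal{E}(u)}14^{-|E|}$. By induction $f(u)\le3/2$, because
\[
1+\Bigl(\frac2{14}+\frac1{14^2}\Bigr)\Bigl(\frac32\Bigr)^3=1+\frac{783}{1568}<\frac32 .
\]
So each $\mathcal{E}(u)$ has at most $\frac32\cdot14^{k-1}\le14^k$ members of size less than $k$. The list consists of the component partitions of $\Gamma-E$ for these members $E$ of $\mathcal{E}(S)$. Different choices in the definition of $\mathcal{E}(u)$ give different sets. So, keeping the members grouped by size, we can generate those of size less than $k$ in time $14^k\,\mathrm{poly}(n)$.
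\end{proof}

\section{A Majority of Good Points}\label{sec:majority}

We now ask when the target itself can be made a pruning. Here we assume that the cells are laminar. The analysis of \citet{BLG14} also relies on this, in the proof of their Lemma~4, where it is obtained as a consequence of the property. For $\alpha>0$ it is in fact an additional hypothesis, and Section~\ref{sec:size} shows that it cannot be dropped. Theorem~\ref{thm:main} does not need it.

\begin{theorem}\label{thm:majority}
Given $\alpha$, $\nu$ and a similarity function, not necessarily symmetric, one can compute in polynomial time a hierarchy with the following guarantee. Suppose that a target with $k$ clusters has a cell structure with laminar cells, and that in every cell the good points outnumber the boundary points by more than $\nu n$. Then the hierarchy has a pure pruning with $k$ nodes. In particular, this holds under the weak $(\alpha,\beta,\nu)$-good neighborhood property with laminar cells and $\beta>\beta^*$.
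\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:blobs}. For a blob $X$ and $x\in U\in Y\subseteq V_X$, say that $x$ \emph{endorses} $Y$ if $\sigma(x,U')>\sigma(x,Z)$ for all $U'\in Y\setminus\{U\}$ and $Z\in V_X\setminus Y$. The subsets of $V_X$ endorsed by one point form a chain. Call a nonempty set $Y$ a \emph{majority set} if, for every $U\in Y$, more than half of the points of $U$ endorse $Y$. There are at most $n|V_X|$ endorsed sets, so the majority sets can be found in polynomial time. Two majority sets that share an element have a common endorser, and are therefore nested. Hence the padded blobs, the sets $\widehat Y$ for majority sets $Y$, and the singletons form a hierarchy. We output it.

Assume $k\ge2$. Every cell has more than $3m$ good points, so Lemma~\ref{lem:blob} applies. As in the proof of Theorem~\ref{thm:main}, the pure parts $Y_1,\dots,Y_k$ give a partition of $S$ with $\widehat Y_i\setminus B=D_i$. It remains to show that each $Y_i$ is a majority set.

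Let $x$ be a good point of $U\in Y_i$. By~\eqref{eq:tau}, $\sigma(x,U')\ge\tau(x)$ for all $U'\in Y_i\setminus\{U\}$. A sibling $Z\notin Y_i$ is disjoint from $D_i$, so at most $m$ of its points have similarity at least $\tau(x)$ to $x$. Since $|Z|\ge2m+1$, we get $\sigma(x,Z)<\tau(x)$. Thus $x$ endorses $Y_i$. By laminarity, $U\setminus B$ is a nonempty disjoint union of cells. So the good points of $U$ outnumber its boundary points and bad points together, as required.

For the last statement, $\beta>\beta^*$ and $|A|>6(\alpha+\nu)n$ give $(2\beta-1)|A|>\nu n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Each construction below gives one similarity function with several valid targets. The bounds therefore hold for all algorithms, regardless of running time.

\subsection{The Size of the Pruning}\label{sec:size}

\begin{theorem}\label{thm:size}
For every $k$ there are arbitrarily large sets of $n$ points on the line, with $\K(x,y)=-|x-y|$, that have $2^{k-1}$ targets with $k$ clusters satisfying the weak $(0,\frac12,0)$-good neighborhood property with disjoint cells. For every hierarchy, one of these targets has no pure pruning with fewer than $2k-1$ nodes, even if $4^{-k}n$ points may be disregarded.
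\end{theorem}
\begin{proof}
Fix an even $N$. Let $S_1$ be a single cell of $N$ points, with the trivial target. Let $S_k=L\cup M\cup R$, where $L$ and $R$ are scaled copies of $S_{k-1}$ placed within distance $0.1$ of $-3$ and of $3$. The set $M$ is a new cell, with $N/2$ points within $0.1$ of $-1/2$ and $N/2$ points within $0.1$ of $1/2$. A target of $S_k$ consists either of $L\cup M$ and a target of $R$, or of $M\cup R$ and a target of $L$.

Each of $L$, $M$ and $R$ is recognized by all its points. The set $L\cup M$ is recognized by $L$ and by the left half of $M$, and symmetrically for $M\cup R$. By induction, all $2^{k-1}$ targets have the stated property. There are $2^k-1$ cells, each of size $N$.

We show by induction that every hierarchy on a subset of $S_k$ that meets all the cells needs $2k-1$ pure nodes for some target. Restrict all sets to this subset. The sets $L\cup M$ and $M\cup R$ cannot both be nodes, so suppose that $L\cup M$ is not. The hierarchy induced on $R$ needs $2k-3$ nodes for some target of $R$. Extend this target by $L\cup M$. A pure pruning then uses at least $2k-3$ nodes in $R$ and at least two in $L\cup M$.

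Finally, suppose that every target had a smaller pruning that is pure after disregarding $4^{-k}n$ points. In total at most $2^{k-1}4^{-k}n<N$ points are disregarded. The remaining points meet every cell, which contradicts the previous paragraph.
\end{proof}

So the size $2k-1$ in Theorem~\ref{thm:main} is optimal, and the list must have at least $2^{k-1}$ members. Two variants of $S_2$ show that the hypotheses of Theorem~\ref{thm:majority} are needed.

\paragraph{The threshold $\beta^*$ is optimal.}
Fix $\alpha,\nu$ with $18\alpha+21\nu<1$, and let $n$ be large. Let $N=|M|$ be the least even integer above $(6\alpha+7\nu)n$, and divide the other points evenly between $L$ and $R$. For the target $\{L\cup M,R\}$, declare $b$ points of the right half of $M$ bad. Then $M\setminus B$ is a cell whose good fraction is at least $N/(2(N-b))$, which tends to $\beta^*$. The same holds for $\{L,M\cup R\}$. If a hierarchy had prunings $\nu$-close to both, then after deleting at most $2b<N$ points both $L\cup M$ and $M\cup R$ would be nodes. This is impossible, so the guarantee fails for every $\beta<\beta^*$.

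\paragraph{Laminarity is needed.}
Let $a=1$ and $b=0$. Replace the halves of $M$ by a left part $M^-$ and a right part $M^+$ with $|M^-|\gg|M^+|\gg1$, and change the distance between distinct points of $M^-$ to $2$. For $\{L\cup M,R\}$, use $M$ as a cell; all of $M^-$ is good. For $\{L,M\cup R\}$, cover $M$ by the cells $M^+\cup\{x\}$, $x\in M^-$; each has only one boundary point. Both targets satisfy Property~\ref{prop:weak} with $\beta$ arbitrarily close to $1$, and no hierarchy has both as prunings.

\subsection{The Role of Symmetry}

\begin{theorem}
For every even $n\ge4$ there is a similarity function, not required to be symmetric, with $n/2-1$ targets that have two clusters and satisfy the weak $(0,\frac12,0)$-good neighborhood property. In every hierarchy, one of them needs a pure pruning with $\Omega(\log n)$ nodes.
\end{theorem}
\begin{proof}
Without symmetry the rankings can be chosen freely. Take $r=n/2$ cells $A_i=\{x_i,y_i\}$, and let each point rank its own cell first. After that, $x_i$ ranks the cells in the order $A_{i-1},\dots,A_1,A_{i+1},\dots,A_r$, and $y_i$ ranks them in the order $A_{i+1},\dots,A_r,A_{i-1},\dots,A_1$. For $1\le j<r$, consider the target $\{\bigcup_{i\le j}A_i,\bigcup_{i>j}A_i\}$. The points $x_i$ with $i\le j$ and $y_i$ with $i>j$ are good, so the property holds.

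We may assume that the hierarchy is binary, since adding nodes only adds prunings. The number of prunings with $s$ nodes is then at most a Catalan number, and so at most $4^{s-1}$. Each is pure for at most $2^{s-1}$ targets. If $q$ nodes suffice for all the targets, then $r-1\le\sum_{s\le q}8^{s-1}\le8^q$.
\end{proof}

\subsection{The Number of Good Points}

The proof of Lemma~\ref{lem:weight} compares similarities with a middle value of the thresholds $\tau(x)$. With slightly fewer good points this comparison can be defeated, by distributing the thresholds like the faces of nontransitive dice.

\begin{theorem}\label{thm:count}
Let $\nu=0$ and $\alpha n=a$. In each of the following cases there is a symmetric similarity function with two targets, each having disjoint cells with at least $\gamma$ good points per cell.
\begin{itemize}
\item[(1)] $a\ge3$ and $\gamma=4a-2$. No spanning tree yields both targets by deleting edges.
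\item[(2)] $a$ is a positive multiple of $20$ and $\gamma=3.6a$. Both targets have two clusters, and every hierarchy needs at least four pure nodes for one of them.
\end{itemize}
\end{theorem}
\begin{proof}
Let $q\ge4$ be even, and let $0=l_0<l_1<\dots<l_q=\gamma$ be integers with
\begin{equation}\label{eq:dice}
\frac1{\gamma-l_i}+\frac1{l_{i+1}}\ge\frac1a\qquad(0\le i<q).
\end{equation}
For (1) take $q=\gamma$ and $l_i=i$; the two denominators then sum to less than $4a$, which gives~\eqref{eq:dice}. For (2) take $q=4$ and $(l_1,l_2,l_3)=(1.35a,\,1.8a,\,2.25a)$.

The cells are $A_i=P_i\cup Q_i$, with indices modulo $q$ and $|P_i|=|Q_i|=\gamma$. Note that $2\gamma>6a$. One target consists of the sets $A_i\cup A_{i+1}$ with $i$ even, and the other of those with $i$ odd. We will make $P_i$ recognize $A_i\cup A_{i+1}$, and $Q_i$ recognize $A_i\cup A_{i-1}$.

For $0\le i<q$, give $l_i$ points of $P_i$ the level $\lambda=i$, and give the others the level $q+i$. All levels lie in $[1,2q-1]$. Call a pair $(x,y)\in P_i\times P_{i+1}$ a \emph{conflict} if $\lambda(x)\ge\lambda(y)$. For each $i$, including $i=q-1$, the conflicts form a complete bipartite graph with sides $\gamma-l_i$ and $l_{i+1}$. By~\eqref{eq:dice}, any $s$ vertices on one side and $s'$ on the other span $ss'\le a(s+s')$ edges. By Hall's theorem, we can charge every conflict to one of its ends so that, for each $i$, no point is charged more than $a$ times. For $(x,y)\in P_i\times P_{i+1}$ set
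\[
\K(x,y)=\K(y,x)=\begin{cases}\lambda(x)+1/2&\text{if the pair is not a conflict,}\\ 0&\text{if it is charged to }x,\\ 2q&\text{if it is charged to }y.\end{cases}
\]
Define levels and similarities on the sets $Q_i$ in the same way, with $Q_{-i}$ in place of $P_i$. The similarity is $2q+1$ inside a cell, $2q$ between $P_i$ and $Q_{i+1}$, and $0$ for all remaining pairs.

Every cell is recognized by its points. For $x\in P_i$, the set $I=\{y:\K(x,y)>\lambda(x)\}$ is an initial segment of the ranking of $x$. It misses at most $a$ points of $D=A_i\cup A_{i+1}$ and contains at most $a$ points outside $D$. The set $N_{|D|}(x)$ either contains $I$ or is contained in it, and in both cases it has at most $a$ points outside $D$. So $x$ recognizes $D$. The argument for $Q_i$ is the same.

For (1), suppose that all the sets $A_i\cup A_{i+1}$ are connected in one tree. Then each $A_i$ is connected, being an intersection of two subtrees, and an edge joins $A_i$ to $A_{i+1}$ for every $i$. This closes a cycle. For (2), a pure pruning with at most three nodes has one of the two clusters as a node. But no cluster of the first target is nested with or disjoint from a cluster of the second.
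\end{proof}

\section{Discussion}\label{sec:dis}

For laminar cells that contain enough good points to overcome the noise, the worst-case size of a pure pruning has two regimes. It is $k$ when $\beta>\beta^*$, and it is $2k-1$ for all $0<\beta\le1/2$. A majority of good points is needed only to save the last $k-1$ nodes, and symmetry prevents any further loss as $\beta$ tends to zero.

Some constants remain open. For the pruning guarantee alone, the best coefficient of $\alpha n$ in Property~\ref{prop:wit} lies between $3.6$ and $4$, and we have not determined the best coefficient of $\nu n$. The base of the exponential in the list size lies between $2$ and $14$. It would also be interesting to extend the algorithm to the inductive setting of \citet{BLG14}, and to test the max--min weights on real data.

\end{document}
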